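\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\DR}{D_{\mathrm R}}
\newcommand{\Ex}{\mathbb E}

\title{\bfseries\Large A Short Proof of the Fixed-Error Stein Theorem\\ for Covariant Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi and Cheng determined the Stein exponent of two faithful
finite-dimensional states when the measurement is unitary covariant and the
decision rule is arbitrary. The exponent is a continuous function of the type-I
error tolerance $0<\epsilon<1$. It tends to the reverse relative entropy as
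$\epsilon\downarrow0$ and to the ordinary relative entropy as
$\epsilon\uparrow1$.

We give a short, self-contained proof of their formula, its continuity, and both
limits. The proof uses no representation theory. The direct bound holds on an
open set of rotations, and the converse produces an optimal compact set. As a
result, one chain of inequalities gives the existence, value, and continuity of
the exponent. A Cholesky factorization evaluates the small-error limit. With the
Remez inequality as one further input, we also show that the exponent exceeds
this limit by at most $2(s-1)\tan(\pi\epsilon/2)$, where $s$ is the number of
distinct eigenvalues of the null state.
\end{abstract}

\section{Introduction}

\subsection{Covariant tests at fixed error}

Consider testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$, where $\rho$
and $\sigma$ are faithful (full-rank) states on $\mathbb C^d$. The Stein exponent
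is the best decay rate of the type-II error among tests whose type-I error is at
most $\epsilon$. With unrestricted measurements it equals the relative entropy
$D(\rho\Vert\sigma)$ for all $0<\epsilon<1$ \cite{HiaiPetz,OgawaNagaoka}.

A measurement is unitary covariant if rotating all input copies by one unitary
rotates its outcome in the same way. Keyl's state estimator is an example, and
its rate function is the reverse relative entropy $\DR$ \cite{Keyl}. Hayashi and
Cheng \cite{HC} optimized over all covariant measurements and all randomized
decision rules. They expressed the Stein exponent as a maximum over sets of
unitaries that fix $\rho$ \cite[Theorem~4.1]{HC}. They also showed that it runs
from $\DR(\rho\Vert\sigma)$ to $D(\rho\Vert\sigma)$ as $\epsilon$ runs from $0$
to $1$ \cite[Theorems~4.6 and~4.8, Proposition~4.7]{HC}. Theirs is the only
earlier proof that we know.

\subsection{Main results}

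We reprove the formula (Theorem~\ref{thm:main}) and both limits
(Theorem~\ref{thm:limits}) for every faithful pair in every finite dimension,
including degenerate spectra. Table~\ref{tab:comparison} lists what changes. The
two theorems rest only on textbook facts, chiefly operator monotonicity of the
logarithm, the Chebyshev and Markov inequalities, the portmanteau theorem, and
compactness in the Hausdorff metric.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.6cm}>{\raggedright\arraybackslash}p{6.6cm}>{\raggedright\arraybackslash}p{5.2cm}@{}}
\toprule
Step & Ref.~\cite{HC} & This paper\\
\midrule
Testing against a mixture
& Approximate superadditivity, a quantum variance inequality, typical
projections, gentle measurement, continuity of the rate in the null state
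& One observable, measured on blocks (Proposition~\ref{prop:mixture})\\
Direct bound
& Keyl's measurement, built from Schur--Weyl duality
& Any consistent tomography after a random rotation
(Proposition~\ref{prop:direct})\\
Converse bound
& Partition into cells, marking and selection of cells, two further limits
& A likelihood threshold and a finite cover (Proposition~\ref{prop:converse})\\
Maximizer and continuity
& Hausdorff continuity of the rate and two one-sided arguments
& Read off from the two bounds, Eq.~\eqref{eq:chain}\\
Small-error limit
& Borel realization and selector theorems, a multivariate Nazarov inequality,
Keyl's large deviations, a limit of R\'enyi divergences
& The same converse at $\epsilon=0$ and a Cholesky factorization
(Lemma~\ref{lem:full})\\
\bottomrule
\end{tabular}
\end{table}

If $\rho$ has $s\ge2$ distinct eigenvalues, \cite[Theorem~4.6]{HC} also bounds
the distance to the small-error limit by $O_s(\epsilon^{1/(s-1)})$.
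Proposition~\ref{prop:linear} gives a bound that is linear in $\epsilon$ near
zero for every $s$. This refinement cites the Remez inequality, and the two
theorems do not depend on it.

\medskip\noindent\textbf{Earlier ideas used here.}
From \cite[Appendix~I]{HC} we keep the comparisons in
Lemma~\ref{lem:compare}(i)--(ii), the two-stage layout of the direct test with
its weak limit, the averaging of errors over the stabilizer, and the use of its
connectedness. Measuring in blocks goes back to Hiai and Petz \cite{HiaiPetz}.
The commuting replacement for $\rho^{\otimes n}$ is a variant of Hayashi's method
\cite{Hayashi2001} and of the universal state in \cite{HayashiTomamichel}. Berta,
Brand\~ao, and Hirche \cite{BBH} proved a Stein lemma for mixtures of tensor
powers. Fang, Cao, Cheng, Gao, and Hayashi \cite[Theorem~39 and
Corollary~43]{FangEtAl} showed that achieving the relative-entropy rate implies
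the strong converse; see also \cite[Proposition~3.1]{Gao}. We prove a special
case of this principle in Proposition~\ref{prop:mixture}. That phase averaging
leads to $\DR$ is known \cite{LipkaBartosik,HayashiFang}, and the lower bound in
Lemma~\ref{lem:full} passes through the R\'enyi quantity whose limit Audenaert
and Datta computed \cite{AudenaertDatta}. Everything we need from these works is
proved below.

\section{Operational setting and notation}

Throughout, $\rho$ and $\sigma$ are faithful states on $\mathbb C^d$, logarithms
are natural, and $\|\cdot\|$ is the operator norm. We abbreviate
$X_U:=U^\dagger XU$, so that $(X_U)_V=X_{UV}$. Normalized Haar measure on $U(d)$
is written $dU$. The stabilizer
\[
 H:=\{h\in U(d):\rho_h=\rho\}
\]
is a product of unitary groups, so it is compact and connected. Its Haar
probability measure $\mu$ is positive on nonempty open subsets of $H$.

\subsection{Covariant measurements and error exponents}

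A covariant measurement on $n$ copies is a POVM $M_n$ on a standard Borel space
with a Borel action of $U(d)$, such that
$M_n(gF)=g^{\otimes n}M_n(F)(g^\dagger)^{\otimes n}$ for all $g\in U(d)$ and all
Borel sets $F$. A \emph{covariant test} consists of such a measurement and any
measurable rule $f_n$ with values in $[0,1]$. Its errors are
\[
 \alpha_n=1-\int f_n(x)\Tr\rho^{\otimes n}M_n(dx),\qquad
 \beta_n=\int f_n(x)\Tr\sigma^{\otimes n}M_n(dx).
\]
Let $\beta_n^*(\epsilon)$ be the infimum of $\beta_n$ over covariant tests with
$\alpha_n\le\epsilon$, and put
\[
 \underline B_\epsilon:=\liminf_{n\to\infty}-\frac1n\log\beta_n^*(\epsilon),
 \qquad
 \overline B_\epsilon:=\limsup_{n\to\infty}-\frac1n\log\beta_n^*(\epsilon).
\]
These functions are nondecreasing on $(0,1)$. They are finite because
$\beta_n\ge\lambda_{\min}(\sigma)^n(1-\alpha_n)$. The subscripts $\epsilon-$ and
$\epsilon+$ denote their left and right limits at $\epsilon$.

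\subsection{Information quantities}

We use $D(\rho\Vert X):=\Tr\rho(\log\rho-\log X)$ for any $X>0$, normalized or
not. Operator monotonicity of the logarithm gives, for every state $\tau$,
\begin{equation}
 0<X\le e^cY\quad\Longrightarrow\quad D(\tau\Vert Y)\le D(\tau\Vert X)+c.
 \label{eq:monotone}
\end{equation}
Write the spectral decomposition as $\rho=\sum_{a=1}^sr_a\Pi_a$ with
$r_1>\cdots>r_s>r_{s+1}:=0$. Let $\sigma_{[a]}$ be the compression of $\sigma$ to
the range of $\Pi_1+\cdots+\Pi_a$. The reverse relative entropy is
\begin{equation}
 \DR(\rho\Vert\sigma):=\Tr\rho\log\rho
 -\sum_{a=1}^s(r_a-r_{a+1})\log\det\sigma_{[a]}.
 \label{eq:DR}
\end{equation}
For a Borel probability measure $\nu$ on $H$ with support $K$, define
\begin{equation}
 \sigma_{\nu,n}:=\int\sigma_h^{\otimes n}\,d\nu(h),\qquad
 E(K):=\lim_{n\to\infty}\frac1nD(\rho^{\otimes n}\Vert\sigma_{\nu,n}).
 \label{eq:E}
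\end{equation}
Proposition~\ref{prop:mixture} shows that the limit exists and depends on $\nu$
only through $K$. Every nonempty compact $K\subseteq H$ is the support of some
$\nu$.

\section{The fixed-error Stein exponent}

\subsection{Exponent formulas}

\begin{theorem}[Stein exponent at fixed error \cite{HC}]
\label{thm:main}
Let $\rho,\sigma$ be faithful states on $\mathbb C^d$ and let $0<\epsilon<1$.
Then $\underline B_\epsilon=\overline B_\epsilon=:B_\epsilon$, and
\begin{equation}
 B_\epsilon
 =\max_{\substack{K\subseteq H\ \mathrm{compact}\\ \mu(K)\ge1-\epsilon}}E(K)
 =\sup_{\substack{A\subseteq H\ \mathrm{measurable}\\ \mu(A)>1-\epsilon}}
 \lim_{n\to\infty}\frac1n
 D\left(\rho^{\otimes n}\,\middle\Vert\,
 \int_A\sigma_h^{\otimes n}\frac{d\mu(h)}{\mu(A)}\right).
 \label{eq:main}
\end{equation}
The function $\epsilon\mapsto B_\epsilon$ is continuous and nondecreasing on
$(0,1)$.
\end{theorem}

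\begin{theorem}[Small-error and large-error limits \cite{HC}]
\label{thm:limits}
For faithful $\rho,\sigma$,
\[
 \lim_{\epsilon\downarrow0}B_\epsilon=\DR(\rho\Vert\sigma),\qquad
 \lim_{\epsilon\uparrow1}B_\epsilon=D(\rho\Vert\sigma).
\]
\end{theorem}

\begin{proposition}[Linear small-error correction]
\label{prop:linear}
Let $\rho,\sigma$ be faithful, and let $\rho$ have $s$ distinct eigenvalues. For
$0<\epsilon<1$,
\[
 0\le B_\epsilon-\DR(\rho\Vert\sigma)\le2(s-1)\tan\frac{\pi\epsilon}2.
\]
For $\epsilon\le1/2$, the right side is at most $4(s-1)\epsilon$.
\end{proposition}

We prove Theorem~\ref{thm:main} in this section, Theorem~\ref{thm:limits} in
Section~\ref{sec:limits}, and Proposition~\ref{prop:linear} in
Appendix~\ref{app:linear}.

\subsection{Testing against a mixture}

\begin{lemma}[Comparison of rotated tensor powers]
\label{lem:compare}
Let $X>0$ act on $\mathbb C^d$, and put $\kappa_X:=2\|X\|/\lambda_{\min}(X)$.

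\noindent\textbf{(i)} If $\|U-V\|\le\delta$, then
$X_U^{\otimes n}\le e^{n\kappa_X\delta}X_V^{\otimes n}$.

\noindent\textbf{(ii)} For every probability measure $\nu$ on $U(d)$ there are
numbers $c_n=o(n)$ such that
$X_U^{\otimes n}\le e^{c_n}\int X_V^{\otimes n}d\nu(V)$ for all $U$ in the
support of $\nu$.

\noindent\textbf{(iii)} The Haar average $\int X_U^{\otimes n}dU$ commutes with
$Y^{\otimes n}$ for every $Y>0$.
\end{lemma}

\begin{proof}
For (i), take tensor powers in
$X_U\le X_V+2\|X\|\delta I\le e^{\kappa_X\delta}X_V$.

For (ii), cover the support by finitely many open balls of radius $\delta/2$
centered in it, and let $m_\delta>0$ be the least of their masses. The ball of
radius $\delta$ about any $U$ in the support contains one of them. Integrating
(i) over that ball shows that
$c_n:=\inf_{\delta>0}(n\kappa_X\delta-\log m_\delta)=o(n)$ is admissible.

For (iii), Haar invariance makes the average commute with the $n$th tensor power
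of every unitary. Apply this to $Y^{it}$ and differentiate at $t=0$.
\end{proof}

The next result places no covariance condition on the tests. Its direct part
depends on two strict inequalities for a fixed block, so it holds automatically
on an open set of rotations.

\begin{proposition}[Stein lemma for a rotated mixture]
\label{prop:mixture}
Let $\nu$ be a probability measure on $H$ with support $K$. The limit in
\eqref{eq:E} exists and depends only on $K$. Moreover, $E(K)\le E(K')$ for every
nonempty compact $K'\subseteq K$.

\noindent\textbf{(i) Direct estimate.} For every $R<E(K)$ there are an open set
$O\subseteq U(d)$ containing $K$ and effects $0\le T_n\le I$ such that
\begin{equation}
 \inf_{U\in O}\Tr\rho_U^{\otimes n}T_n\longrightarrow1,\qquad
 \sup_{U\in O}\Tr\sigma_U^{\otimes n}T_n\le e^{-nR}\quad\text{for large }n.
 \label{eq:open-test}
\end{equation}

\noindent\textbf{(ii) Converse estimate.} For every $R>E(K)$,
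\[
 \sup\{\Tr\rho^{\otimes n}T:0\le T\le I,\ \Tr\sigma_{\nu,n}T\le e^{-nR}\}
 \longrightarrow0.
\]
\end{proposition}

\begin{proof}
Write $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma_{\nu,n}$, and
$E=\limsup_nn^{-1}D(\rho_n\Vert\sigma_n)$.

\textbf{Step 1: A log-likelihood observable.}
Put $\omega_n=\int\rho_U^{\otimes n}dU$. By Lemma~\ref{lem:compare}, this state
commutes with $\sigma_n$, and for some $c_n=o(n)$,
\begin{equation}
 \rho_n\le e^{c_n}\omega_n,\qquad
 \sigma_h^{\otimes n}\le e^{c_n}\sigma_n\quad(h\in K).
 \label{eq:dominate}
\end{equation}
Define $Z_n=\log\omega_n-\log\sigma_n$. Faithfulness gives $\|Z_n\|=O(n)$. We
have $\Tr\rho_nZ_n=D(\rho_n\Vert\sigma_n)-D(\rho_n\Vert\omega_n)$, and the last
divergence lies in $[0,c_n]$ by \eqref{eq:monotone}. Also
$\sigma_ne^{Z_n}=\omega_n$. Hence
\begin{equation}
 \Tr\rho_nZ_n=D(\rho_n\Vert\sigma_n)+o(n),\qquad
 \Tr\sigma_h^{\otimes n}e^{Z_n}\le e^{c_n}\quad(h\in K).
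 \label{eq:Z}
\end{equation}

\textbf{Step 2: Measuring on blocks.}
Given $R<E$, choose $\delta>0$ with $R+3\delta<E$. By \eqref{eq:Z}, there is an
$m$ for which the open set
\[
 O=\bigl\{U\in U(d):\Tr\rho_U^{\otimes m}Z_m>m(R+3\delta),\
 \Tr\sigma_U^{\otimes m}e^{Z_m}<e^{m\delta}\bigr\}
\]
contains $K$. Measure $Z_m$ on each of $k=\lfloor n/m\rfloor$ disjoint blocks,
and let $T_n$ accept when the sum of the results is at least $km(R+2\delta)$. For
$U\in O$, Chebyshev's inequality for the sum and Markov's inequality for its
exponential give
\[
 \Tr\rho_U^{\otimes n}(I-T_n)\le\frac{\|Z_m\|^2}{km^2\delta^2},\qquad
 \Tr\sigma_U^{\otimes n}T_n\le e^{-km(R+\delta)}.
\]
Since $km/n\to1$, this proves \eqref{eq:open-test}.

\textbf{Step 3: Existence of the limit and the converse.}
Let $z_n$ be the result of measuring $Z_n/n$ in the state $\rho_n$. For real $u$,
let $Q$ be the spectral projection of $Z_n$ for $(-\infty,nu]$. It commutes with
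$\omega_n$ and $\sigma_n$, so
$Q\rho_nQ\le e^{c_n}Q\omega_nQ\le e^{c_n+nu}\sigma_n$. For an effect $T$, write
$T^{1/2}\rho_n^{1/2}=T^{1/2}(I-Q)\rho_n^{1/2}+T^{1/2}Q\rho_n^{1/2}$. The triangle
inequality for the Hilbert--Schmidt norm gives
\begin{equation}
 \sqrt{\Tr\rho_nT}\le\sqrt{\Pr\{z_n>u\}}+\sqrt{e^{c_n+nu}\Tr\sigma_nT}.
 \label{eq:threshold}
\end{equation}

We use this inequality twice. First let $u<E$, and insert the tests of Step~2
with $u<R<E$. This gives $\Pr\{z_n>u\}\to1$. The variables $z_n$ are uniformly
bounded, so $\Ex(E-z_n)_+\to0$. By \eqref{eq:Z}, $\limsup_n\Ex z_n=E$, and
therefore
\[
 \Ex|z_n-E|=\Ex z_n-E+2\Ex(E-z_n)_+\longrightarrow0.
\]
In particular $\Ex z_n\to E$, so the limit in \eqref{eq:E} exists. Next let
$E<u<R$. Now $\Pr\{z_n>u\}\to0$, and \eqref{eq:threshold} proves (ii).

\textbf{Step 4: Dependence on the support.}
If $\nu'$ has support $K'\subseteq K$, integrating \eqref{eq:dominate} gives
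$\sigma_{\nu',n}\le e^{c_n}\sigma_{\nu,n}$. By \eqref{eq:monotone}, the rate of
$\nu$ is at most that of $\nu'$. When $K'=K$, exchanging the measures gives
equality.
\end{proof}

\subsection{Direct bound}

Any measurement becomes covariant if we first apply a Haar-random rotation and
include that rotation in the outcome. We use a few copies to rotate the null
state back to nearly $\rho$. The net rotation is then asymptotically uniform
on $H$.

\begin{proposition}[Covariant tests from an open set of rotations]
\label{prop:direct}
Suppose that an open set $O\subseteq U(d)$, effects $T_n$, and a rate $R$ satisfy
\eqref{eq:open-test}. Then $\underline B_\epsilon\ge R$ for every
$\epsilon\in(0,1)$ with $\mu(O\cap H)>1-\epsilon$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The test.}
Put $\ell=\lfloor\sqrt n\rfloor$ and $n'=n-\ell$. Take a finite POVM $\{N_j\}$ on
$\ell$ copies with Hermitian estimates $\tau_j$ that converge in probability to
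the input state, whatever that state is. For example, divide the copies evenly
among a basis of observables and use the sample means. For each $j$, choose a
unitary $V_j$ that minimizes $\|V_j\rho V_j^\dagger-\tau_j\|$. With
$T^{(1)}=T_{n'}$ and $T^{(0)}=I-T_{n'}$, define
\[
 M_n(dg,j,y)=g^{\otimes n}
 \bigl[N_j\otimes V_j^{\otimes n'}T^{(y)}(V_j^\dagger)^{\otimes n'}\bigr]
 (g^\dagger)^{\otimes n}\,dg,\qquad g\in U(d),\ y\in\{0,1\}.
\]
This POVM is covariant under left multiplication of $g$. Set $U=gV_j$, and accept
when $y=1$ and $U\in O$. Under $X^{\otimes n}$, the pair $(g,j)$ has law
$\Tr(X_g^{\otimes\ell}N_j)\,dg$. Given this pair, $y=1$ has probability
$\Tr X_U^{\otimes n'}T_{n'}$. Thus \eqref{eq:open-test} gives, for large $n$,
\[
 \beta_n\le e^{-n'R},\qquad 1-\alpha_n\ge{\Pr}_\rho\{U\in O\}-o(1).
\]

\textbf{Step 2: The law of the net rotation.}
Take $X=\rho$. Since $\rho_{hg}=\rho_g$ for $h\in H$, the law of $U$ is invariant
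under left multiplication by $H$. Since $\rho_g$ lies in the unitary orbit of
$\rho$, the choice of $V_j$ gives
\[
 \|\rho_U-\rho\|=\|\rho_g-V_j\rho V_j^\dagger\|\le2\|\rho_g-\tau_j\|.
\]
The right side tends to zero in probability for each $g$, and so also for random
$g$ by dominated convergence. Every weak limit point of the laws of $U$ is
therefore a left-invariant probability measure on $H$, which must be $\mu$. As
$U(d)$ is compact, the laws converge to $\mu$. The portmanteau theorem gives
$\liminf_n\Pr_\rho\{U\in O\}\ge\mu(O\cap H)>1-\epsilon$. Hence
$\alpha_n\le\epsilon$ for large $n$, and $n'/n\to1$ proves the claim.
\end{proof}

\subsection{Converse bound}

Each outcome of a measurement rules out a compact set of rotated alternatives.
Covariance forces these sets to have asymptotic mean Haar mass at least
$1-\epsilon$. By Proposition~\ref{prop:mixture}(ii), they are unlikely to lie
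near any set whose rate is below that of the test. We state the result for the
right limit in $\epsilon$ and allow $\epsilon=0$, so that it also yields
continuity and the small-error limit.

\begin{proposition}[A compact set from covariant tests]
\label{prop:converse}
For every $0\le\epsilon<1$ there is a compact $K\subseteq H$ with
$\mu(K)\ge1-\epsilon$ and $E(K)\ge\overline B_{\epsilon+}$.
\end{proposition}

\begin{proof}
Put $B=\overline B_{\epsilon+}$. For all large $j$, we can choose a blocklength
$n=n_j$, increasing in $j$, and a covariant test $(M_n,f_n)$ with
$\alpha_n\le\epsilon+1/j$ and $\beta_n\le e^{-n(B-1/j)}$. Set
$b_n=ne^{-n(B-1/j)}$, so that $b_n=e^{-nB+o(n)}$ and $\beta_n/b_n\to0$. All
limits below are along this sequence.

\textbf{Step 1: The set ruled out by an outcome.}
Let $P_n(dx)=\Tr\rho^{\otimes n}M_n(dx)$. Because $\rho$ is faithful, the
Radon--Nikodym theorem for the matrix entries gives $M_n(dx)=S_xP_n(dx)$ with
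measurable $S_x\ge0$. Define
\[
 q_x(h)=\Tr\sigma_h^{\otimes n}S_x,\qquad K_x=\{h\in H:q_x(h)\le b_n\}.
\]
Each $K_x$ is compact, possibly empty. By covariance, the effect
$\int f_n(hx)M_n(dx)$ equals
$(h^\dagger)^{\otimes n}\bigl(\int f_n\,dM_n\bigr)h^{\otimes n}$. Taking its
trace against $\rho^{\otimes n}$ and $\sigma_h^{\otimes n}$ gives, for each
$h\in H$,
\[
 1-\alpha_n=\int f_n(hx)\,P_n(dx),\qquad
 \beta_n=\int f_n(hx)\,q_x(h)\,P_n(dx).
\]
Split the first integral according to whether $q_x(h)\le b_n$. This yields
$1-\alpha_n\le P_n\{x:h\in K_x\}+\beta_n/b_n$. Averaging over $h$, we obtain
\begin{equation}
 \liminf_n\int\mu(K_x)\,P_n(dx)\ge1-\epsilon.
 \label{eq:mean-mass}
\end{equation}

\textbf{Step 2: Sets of small rate are unlikely.}
Let $K\subseteq H$ be nonempty and compact with $E(K)<B$. Choose $\delta>0$ with
$E(K)<B-\kappa_\sigma\delta$, and consider the event
\[
 F_{K,n}=\Bigl\{x:\max_{h\in K}q_x(h)\le e^{n\kappa_\sigma\delta}b_n\Bigr\}.
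\]
Its effect satisfies
$\Tr\sigma_h^{\otimes n}M_n(F_{K,n})\le e^{n\kappa_\sigma\delta}b_n$ for all
$h\in K$. Proposition~\ref{prop:mixture}(ii) therefore gives $P_n(F_{K,n})\to0$.
Let $\mathcal N_K$ be the open Hausdorff ball of radius $\delta$ about $K$. By
Lemma~\ref{lem:compare}(i), $K_x\in\mathcal N_K$ implies $x\in F_{K,n}$.

\textbf{Step 3: A finite cover.}
The nonempty compact subsets of $H$ form a compact space in the Hausdorff metric.
On this space $\mu$ is upper semicontinuous, because the mass of the
$\delta$-neighborhood of $K$ decreases to $\mu(K)$ as $\delta\downarrow0$. In
particular, $\mathcal K=\{K:\mu(K)\ge1-\epsilon\}$ is compact.

Suppose that $E(K)<B$ for every $K\in\mathcal K$. Finitely many balls
$\mathcal N_{K_1},\ldots,\mathcal N_{K_p}$ then cover $\mathcal K$. On the
compact complement of their union, $\mu$ attains a maximum $\gamma<1-\epsilon$.
We take $\gamma=0$ if this complement is empty. By Step~2,
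\[
 \int\mu(K_x)\,P_n(dx)\le\gamma+\sum_{i=1}^pP_n(F_{K_i,n})
 \longrightarrow\gamma,
\]
which contradicts \eqref{eq:mean-mass}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $K\subseteq H$ be compact with $\mu(K)\ge1-\epsilon$, let $R<E(K)$, and take
$O$ and $T_n$ from Proposition~\ref{prop:mixture}(i). Then
\begin{equation}
 \mu(O\cap H)>1-\epsilon.
 \label{eq:strict}
\end{equation}
This is clear if $K=H$. Otherwise $K$ is not open in the connected group $H$, so
$(O\cap H)\setminus K$ is a nonempty open subset of $H$ and has positive mass.
Being strict, \eqref{eq:strict} also holds at a slightly smaller tolerance.
Proposition~\ref{prop:direct} thus gives $R\le\underline B_{\epsilon-}$. With
$K_*$ from Proposition~\ref{prop:converse}, we conclude that
\begin{equation}
 \overline B_{\epsilon+}\le E(K_*)\le\sup_{\mu(K)\ge1-\epsilon}E(K)
 \le\underline B_{\epsilon-}\le\underline B_\epsilon
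 \le\overline B_\epsilon\le\overline B_{\epsilon+}.
 \label{eq:chain}
\end{equation}
All terms are equal. Hence the exponent exists, is continuous, and equals the
first expression in \eqref{eq:main}, with the maximum attained at $K_*$.

For the second expression, let $K_A$ be the support of $\mu$ conditioned on $A$.
The limit in \eqref{eq:main} is $E(K_A)$. It is at most $B_\epsilon$ because
$\mu(K_A)\ge\mu(A)$. Conversely, take $K=K_*$ above and set $A=O\cap H$, which is
admissible by \eqref{eq:strict}. The effects $T_n$ accept the mixture over $A$
with probability at most $e^{-nR}$ for large $n$, and
$\Tr\rho^{\otimes n}T_n\to1$. Proposition~\ref{prop:mixture}(ii) forces
$E(K_A)\ge R$. Let $R\uparrow B_\epsilon$.
\end{proof}

\section{Small-error and large-error limits}
\label{sec:limits}

The two limits are the rates of the extreme sets $H$ and $\{I\}$. Only the first
requires a calculation. Block Gaussian elimination along the eigenspaces of
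$\rho$ gives the Cholesky factorization
\[
 \sigma=L\Lambda L^\dagger,\qquad
 L=I+\sum_{a>b}\Pi_aL\Pi_b,\qquad
 \Lambda=\bigoplus_{a=1}^s\Lambda_a>0,
\]
where $\Lambda_a$ acts on the range of $\Pi_a$. Thus $\Lambda$ commutes with
$\rho$. Triangularity gives $\det\sigma_{[a]}=\prod_{b\le a}\det\Lambda_b$, so
summation by parts in \eqref{eq:DR} yields
\begin{equation}
 \DR(\rho\Vert\sigma)=D(\rho\Vert\Lambda).
 \label{eq:DR-Lambda}
\end{equation}

\begin{lemma}[Rate of the full stabilizer]
\label{lem:full}
For faithful $\rho,\sigma$, we have $E(H)=\DR(\rho\Vert\sigma)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Upper bound.}
The unitaries $g_\theta=\sum_ae^{ia\theta}\Pi_a$ form a circle $C\subseteq H$ and
commute with $\Lambda$. Put $G_\theta=(g_\theta^\dagger Lg_\theta)^{\otimes n}$,
so that
$\sigma_{g_\theta}^{\otimes n}=G_\theta\Lambda^{\otimes n}G_\theta^\dagger$. By
triangularity, $G_\theta$ is a polynomial in $e^{-i\theta}$ with constant term
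$I$. Its mean is therefore $I$, and
\begin{equation}
 \int_0^{2\pi}\sigma_{g_\theta}^{\otimes n}\frac{d\theta}{2\pi}
 =\Lambda^{\otimes n}
 +\int_0^{2\pi}(G_\theta-I)\Lambda^{\otimes n}(G_\theta-I)^\dagger
 \frac{d\theta}{2\pi}
 \ge\Lambda^{\otimes n}.
 \label{eq:circle}
\end{equation}
By \eqref{eq:monotone}, $E(H)\le E(C)\le D(\rho\Vert\Lambda)$.

\textbf{Step 2: A single-copy lower bound.}
Write $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma_{\mu,n}$. These operators
commute, because $\sigma_n$ is invariant under $H$ and all imaginary powers of
$\rho$ lie in $H$. Fix $0<t<1$, and put $p=(1-t)/(2t)$ and
$Y=\rho^p\sigma\rho^p$. Jensen's inequality in a common eigenbasis gives
\[
 e^{-tD(\rho_n\Vert\sigma_n)}\le\Tr\rho_n^{1-t}\sigma_n^t
 =\Tr(\rho_n^p\sigma_n\rho_n^p)^t
 =\Tr\left(\int_HY_h^{\otimes n}d\mu(h)\right)^{t}.
\]
Let $W_n=\int(Y^t)_U^{\otimes n}dU$. Lemma~\ref{lem:compare} gives
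$(Y_h^{\otimes n})^t\le e^{c_n}W_n$ for all $h$, with $c_n=o(n)$, and shows that
the two sides commute. Hence $Y_h^{\otimes n}\le(e^{c_n}W_n)^{1/t}$. Since
$X\mapsto\Tr X^t$ is increasing on positive operators, the last trace above is at
most $e^{c_n}\Tr W_n=e^{c_n}(\Tr Y^t)^n$. Thus $E(H)\ge-t^{-1}\log\Tr Y^t$.

\textbf{Step 3: The limit $t\downarrow0$.}
In this limit $p\to\infty$, and
\[
 L_t:=\rho^pL\rho^{-p}=I+\sum_{a>b}(r_a/r_b)^p\,\Pi_aL\Pi_b\longrightarrow I.
\]
With $\Gamma=\rho^{2p}\Lambda>0$, the matrix $Y=L_t\Gamma L_t^\dagger$ has the
same eigenvalues as $\Gamma^{1/2}L_t^\dagger L_t\Gamma^{1/2}\le\|L_t\|^2\Gamma$.
Therefore $\Tr Y^t\le\|L_t\|^{2t}\Tr\rho^{1-t}\Lambda^t$, and
\[
 E(H)\ge-2\log\|L_t\|-\frac1t\log\Tr\rho^{1-t}\Lambda^t
 \longrightarrow D(\rho\Vert\Lambda).
\]
Together with Step~1 and \eqref{eq:DR-Lambda}, this proves the lemma.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:limits}]
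Theorem~\ref{thm:main} gives $B_\epsilon\ge E(H)$ for all $\epsilon$. The only
compact subset of $H$ with mass one is $H$ itself, so
Proposition~\ref{prop:converse} at $\epsilon=0$ gives $B_{0+}\le E(H)$. The
small-error limit now follows from Lemma~\ref{lem:full}.

For any nonempty compact $K\subseteq H$ and $h\in K$, we have
$E(K)\le E(\{h\})=D(\rho\Vert\sigma_h)=D(\rho\Vert\sigma)$. Hence
$B_\epsilon\le D(\rho\Vert\sigma)$. Given $R<D(\rho\Vert\sigma)$, apply
Proposition~\ref{prop:mixture}(i) to $K=\{I\}$. The resulting open set has
$\mu(O\cap H)>0$, so Proposition~\ref{prop:direct} gives $B_\epsilon\ge R$ for
all $\epsilon$ close enough to one.
\end{proof}

\section{Discussion and open problems}

The converse gives a meaning to the optimal set: it is a limit of the sets of
rotated alternatives that single outcomes of nearly optimal tests rule out. The
compactness argument does not identify this set. In particular, it does not
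decide whether the phase arcs studied numerically in \cite{HC} are optimal for
qubits.

Faithfulness is used throughout, beginning with Lemma~\ref{lem:compare}, and we
make no claim for singular states. The Hoeffding and strong-converse exponents in
\cite{HC}, and the exponents of Keyl's measurement itself, are separate results
that we have not revisited.

\appendix
\section{Proof of the linear small-error correction}
\label{app:linear}

We use the Remez inequality on the circle in the sharp form of Tikhonov and
Yuditskii \cite{TY}. Let $0<\epsilon<1$, and suppose that a complex polynomial of
degree at most $N$ has modulus at most one on a subset of the unit circle of
length at least $2\pi(1-\epsilon)$. Then its modulus on the whole circle is at
most $\mathsf T_N(\sec(\pi\epsilon/2))$, where $\mathsf T_N$ is the Chebyshev
polynomial. For $0\le x<\pi/2$ we have
$\mathsf T_N(\sec x)=\cosh(N\operatorname{arsinh}\tan x)\le e^{N\tan x}$.

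\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The lower bound is $B_\epsilon\ge E(H)=\DR(\rho\Vert\sigma)$. For the upper
bound, let $K$ attain the maximum in \eqref{eq:main}, and let $\nu$ have support
$K$. By Fubini's theorem and Haar invariance, there is an $h\in H$ for which
$\Theta=\{\theta\in[0,2\pi):g_\theta h\in K\}$ has length at least
$2\pi(1-\epsilon)$.

For a vector $v\in(\mathbb C^d)^{\otimes n}$, put
$\phi(\theta)=\langle v,\sigma_{g_\theta h}^{\otimes n}v\rangle$. On $\Theta$,
Eq.~\eqref{eq:dominate} gives
$0\le\phi\le e^{c_n}\langle v,\sigma_{\nu,n}v\rangle$. Moreover,
$e^{in(s-1)\theta}\phi(\theta)$ is a polynomial in $e^{i\theta}$ of degree at
most $2n(s-1)$. Set $\eta=2(s-1)\tan(\pi\epsilon/2)$. Conjugating
\eqref{eq:circle} by $h^{\otimes n}$ and applying the Remez inequality, we obtain
\[
 \langle v,(h^\dagger\Lambda h)^{\otimes n}v\rangle
 \le\max_\theta\phi(\theta)
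 \le e^{n\eta+c_n}\langle v,\sigma_{\nu,n}v\rangle.
\]
This holds for every $v$, so \eqref{eq:monotone} and \eqref{eq:DR-Lambda} give
\[
 B_\epsilon=E(K)\le D(\rho\Vert h^\dagger\Lambda h)+\eta
 =\DR(\rho\Vert\sigma)+\eta.
\]
Finally, convexity gives $\tan(\pi\epsilon/2)\le2\epsilon$ for
$0<\epsilon\le1/2$.
\end{proof}

\end{document}
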